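# ASYMPTOTIC NORMALITY WITHOUT MOMENT CONDITIONS FOR RELATIVE ERROR ESTIMATION IN THE FUNCTIONAL MULTIPLICATIVE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We find the exact asymptotic prediction error and the limiting distribution of penalized spline estimators in the functional multiplicative model with Gaussian curves. The loss may be any convex function, and the errors may be any sequence of numbers. As the effective degrees of freedom $d$ diverge, two scalar equations determine the prediction error, and the estimator is asymptotically normal given the errors. Under undersmoothing, a single standard error, free of Hessians and density estimates, is valid in this generality. We then solve the equations for the least product relative error criterion. A finite mean suffices for consistency and valid confidence intervals. For errors of tail index $\alpha\in(1,2)$, the unconditional limit changes from stable to normal at $d\asymp n^{1-1/\alpha}$. For $\alpha<1$, the estimator is asymptotically normal but inconsistent, and its error is explicit.

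*Key words and phrases:* Asymptotic normality, functional multiplicative model, heavy tails, least product relative error, phase transition.

## 1. Introduction

Positive outcomes such as incomes, prices and lifetimes are often recorded together with a curve. A natural description of such data is the model
$$y=\exp\Big(\int_0^1X(t)\beta(t)\,dt\Big)\epsilon,\tag{1.1}$$
with a random curve $X$, an unknown slope $\beta$ and a positive error $\epsilon$.

For scalar covariates, Chen et al. (2010) introduced the least absolute relative error (LARE) criterion, and Chen et al. (2016) introduced the least product relative error (LPRE) criterion. On the logarithmic scale, these are the convex losses $2\sinh|x|$ and $2\cosh x-2$. Yan and Li (2023) combined LPRE with penalized splines in (1.1). Their normality theorem assumes six moments of $\epsilon+\epsilon^{-1}$, which excludes the Pareto tails typical of incomes. The classical approach (Huber (1973), Portnoy (1985), Shang and Cheng (2015)) cannot dispense with moments, since it applies the central limit theorem to a linear term.

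A different theory is available when dimension and sample size are proportional. El Karoui et al. (2013) described the error of an M-estimator by two scalar equations. Rigorous versions are due to Donoho and Montanari (2016), El Karoui (2018) and Thrampoulidis et al. (2018), and Loureiro et al. (2021) treated general covariances. Bellec and Koriyama (2023) allowed errors without moments for Lipschitz losses. Lei et al. (2018) proved coordinatewise normality for smooth, strongly convex losses. Bellec et al. (2022) proved it for most coordinates, for Huber-type losses with strongly convex penalties.

These results do not cover the present problem. Here the error usually tends to zero, the penalty is badly conditioned, and the loss grows exponentially. Cheng and Montanari (2024) obtained dimension-free approximations with small relative error, but for the squared loss.

We prove a risk formula and a central limit theorem for a prescribed linear functional, with no smoothness, curvature or growth condition on the convex loss and no condition on the errors. The roughness penalty makes this possible. It shrinks a large band of coordinates by moderate and unequal amounts. This band stabilizes the scalar equations, and it allows a rotation argument even though the penalty destroys rotational symmetry. For LPRE, the theorem shows that the estimator truncates large errors by itself, which produces a phase transition.

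We do require Gaussian curves, errors independent of the curves, and smoothing controlled by the penalty. Our setting therefore does not contain that of Yan and Li (2023). The study is theoretical and includes no numerical experiments.

Section 2 gives the general theory and the standard error. Section 3 treats LPRE. All proofs are in the Supplementary Materials that follow.

## 2. Penalized estimation with a convex loss

### 2.1 Estimation

Let $(X_i,y_i)$, $i\le n$, follow (1.1), and put $z_i=\log y_i$ and $e_i=\log\epsilon_i$. Let $\mathbf B(t)$ be a vector of $K$ B-splines. For a fixed $q\ge1$, set $\mathbf B_i=\int X_i\mathbf B$ and $D=\int\mathbf B^{(q)}\mathbf B^{(q)T}$. The estimator is $\hat\beta(t)=\mathbf B(t)^T\hat\vartheta$, where $\hat\vartheta$ minimizes
$$\sum_{i=1}^n\rho_i(z_i-\mathbf B_i^T\vartheta)+\frac\lambda2\vartheta^TD\vartheta.\tag{2.1}$$
The fitted scores are $\hat u_i=\rho_i'(z_i-\mathbf B_i^T\hat\vartheta)$. For nonsmooth losses, they are any subgradients satisfying $\sum_i\hat u_i\mathbf B_i=\lambda D\hat\vartheta$.

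For centered Gaussian curves, simultaneous diagonalization gives a basis $\phi_1,\dots,\phi_K$ of the spline space with two properties. The variables $g_{ij}=\int X_i\phi_j$ are independent $N(0,1)$, and $\lambda D$ becomes $P=\mathrm{diag}(P_j)$, with $0=P_1=\dots=P_q<P_{q+1}\le\dots\le P_K$. Write
$$\int X_i\beta=g_i^T\theta+\theta_0g_{i0},\qquad\hat\beta=\sum_{j=1}^K\hat\theta_j\phi_j,$$
where $g_{i0}\sim N(0,1)$ is independent of $g_i=(g_{i1},\dots,g_{iK})^T$. The prediction error for a new curve is
$$\mathrm{PE}=\mathrm E_X\Big\{\int X(\hat\beta-\beta)\Big\}^2=\theta_0^2+\|\hat\theta-\theta\|^2.$$
We consider a functional $a^T\hat\theta$ with deterministic $a\ne0$. The choice $a_j=\phi_j(t)$ gives $\hat\beta(t)$.

### 2.2 Theoretical properties of $\hat\beta(t)$

For $c>0$, define the nondecreasing, 1-Lipschitz function
$$\varphi_{i,c}(x)=x-\arg\min_v\{c\rho_i(v)+(x-v)^2/2\}.$$
For $A,\sigma>0$, put
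$$\ell_j=\frac A{A+P_j},\quad L=\mathrm{diag}(\ell_j),\quad d=\sum_j\ell_j,\quad d_2=\sum_j\ell_j^2,\quad c=\frac dA,$$
$$b^2=\theta_0^2+\|(I-L)\theta\|^2,\qquad T=b^2+\sigma^2d_2.$$
With $Z\sim N(0,1)$, the equations for $(A,\sigma)$ are
$$\sum_{i=1}^n\mathrm E_Z\varphi_{i,c}'(e_i+\sqrt TZ)=d,\qquad\sum_{i=1}^n\mathrm E_Z\varphi_{i,c}(e_i+\sqrt TZ)^2=\sigma^2d^2.\tag{2.2}$$
They are the penalized form of the equations of El Karoui et al. (2013). In the following conditions, everything except $q,\gamma,\kappa$ and the implied constants may depend on $n$.

**(H.1):** The curves are independent copies of a centered Gaussian process, and $\mathrm E\mathbf B_i\mathbf B_i^T$ is nonsingular. The errors are arbitrary numbers, or are independent of the curves and conditioned upon.

**(H.2):** Each $\rho_i:\mathbb R\to\mathbb R$ is convex, and (2.1) has a unique minimizer almost surely.

**(H.3):** $P_j\asymp\lambda j^\gamma$ for $q<j\le K$, where $\gamma>1$.

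**(H.4):** In each equation of (2.2), the ratio of the two sides tends to one.

**(H.5):** $d\to\infty$ and $b^2=O(\sigma^2d)$. For some $\kappa>0$, $d\le(1-\kappa)K$ and $K\le d^{1/\kappa}$.

**(H.6):** $\sum_j|a_j\theta_j|\ell_j(1-\ell_j)=O(\sigma\|La\|)$.

**Remark 1.** (H.3) is the usual polynomial eigenvalue growth; Brownian curves correspond to $\gamma=2q+2$. (H.4) defines $(A,\sigma)$. Under (H.5), the penalty removes at least a fixed fraction of the $K$ degrees of freedom, and the squared bias does not dominate the variance. (H.6) is the analogous bias condition for the functional.

**Theorem 1.** *Under (H.1)–(H.5), the following hold.*

*(1) (Exact error) $\mathrm{PE}/T\to1$ and $\|\hat u\|/(A\sigma)\to1$ in probability.*

*(2) (Asymptotic normality) If (H.6) also holds, then*
$$\frac{a^T(\hat\theta-L\theta)}{\sigma\|La\|}\to N(0,1)\quad\text{in distribution}.$$

**Remark 2.** The theorem includes LPRE, LARE, least absolute deviations and check losses at extreme levels. It allows subsampling weights that are independent of the curves given the errors. It also covers scale mixtures $X_i=R_iX_i^0$ of Gaussian curves, such as $t$ processes: condition on the $R_i$, and use the losses $\rho_i(R_i\,\cdot)$ and errors $e_i/R_i$.

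Solvability of (2.2) also needs no condition on the errors.

**Proposition 1.** *Suppose each convex $\rho_i$ has a unique minimizer, $(\theta_0,P\theta)\ne0$, and $q<d'<d''<\min(n,K)$. There is an interval of values of $\lambda$ on which (2.2) has exact solutions with $d\in[d',d'']$, and every such $d$ occurs.*

### 2.3 Variance estimation

Let $\hat\Sigma=n^{-1}\sum_i\mathbf B_i\mathbf B_i^T$ and
$$V(x)=(x\hat\Sigma+\lambda D)^{-1}\hat\Sigma(x\hat\Sigma+\lambda D)^{-1}.$$
Under undersmoothing, the roughness of $\hat\beta$ comes from noise, and so it reveals $A$. Define $\hat A>0$ and $\hat s(t)$ by
$$\hat\vartheta^TD\hat\vartheta=\|\hat u\|^2\,\mathrm{tr}\{DV(\hat A)\},\qquad\hat s(t)^2=\|\hat u\|^2\,\mathbf B(t)^TV(\hat A)\mathbf B(t).\tag{2.3}$$
The trace is strictly decreasing in $\hat A$, so there is at most one root. For $a_j=\phi_j(t)$, the undersmoothing condition is as follows.

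**(H.7):** $\sum_j\ell_j(1-\ell_j)\theta_j^2=o(\sigma^2d)$ and $a^TL\theta-\beta(t)=o(\sigma\|La\|)$.

**Theorem 2.** *Under (H.1)–(H.7) and $K=o(n)$, the root $\hat A$ exists with probability tending to one, and $\{\hat\beta(t)-\beta(t)\}/\hat s(t)\to N(0,1)$ in distribution.*

## 3. LPRE estimation under heavy tails

Now let $\rho_i(x)=e^x+e^{-x}-2$, for which (H.2) holds when $n\ge q$. The errors are independent with a fixed law, and $\Pr(\epsilon=1)<1$. Write $\varphi_c=\varphi_{i,c}$, and let $W$ be Lambert's function, defined by $W(y)e^{W(y)}=y$. We show in Section S5 that
$$W(ce^{|x|})-c\le|\varphi_c(x)|\le W(ce^{|x|}).\tag{3.1}$$
Thus the influence of a large error grows linearly up to the level $1/c$, and only logarithmically beyond it. Some statements use the tail condition
$$\Pr\{\max(\epsilon,\epsilon^{-1})>x\}\sim C_\epsilon x^{-\alpha},\qquad x\to\infty.\tag{3.2}$$

### 3.1 Errors with a finite mean

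**Theorem 3.** *Suppose $\mu=\mathrm E(\epsilon+\epsilon^{-1})<\infty$. Put*
$$A=n\mu,\qquad S_n=\sum_i\varphi_c(e_i)^2,\qquad\sigma=S_n^{1/2}/d.$$
*Assume (H.1), (H.3) and $d=o(n)$, and let (H.5) and (H.6) hold in probability. Then $\mathrm{PE}\to0$ in probability, and the conclusions of Theorem 1 hold. So does that of Theorem 2, if $K=o(n)$ and (H.7) holds in probability.*

*If $\mathrm E(\epsilon+\epsilon^{-1})^2<\infty$, then $S_n/(nc^2)\to\mathrm E(\epsilon-\epsilon^{-1})^2$ in probability. If instead (3.2) holds with $1<\alpha<2$, put*
$$\nu_n=C_\epsilon nc^\alpha=C_\epsilon\mu^{-\alpha}d^\alpha n^{1-\alpha},$$
*and let $\tau_1<\tau_2<\cdots$ be a unit Poisson process. The following limits hold in distribution.*

*(1) (Stable phase) If $\nu_n\to0$, then $\nu_n^{-2/\alpha}S_n\to\sum_k\tau_k^{-2/\alpha}$.*

*(2) (Critical phase) If $\nu_n\to\nu\in(0,\infty)$, then $S_n\to\sum_kW\{(\nu/\tau_k)^{1/\alpha}\}^2$.*

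*(3) (Normal phase) If $\nu_n\to\infty$, then $S_n/\nu_n\to2\alpha^{\alpha-2}\Gamma(2-\alpha)$.*

*In each case, writing the limit as $S_n/k_n\to S$, we have*
$$\frac{d\,a^T(\hat\theta-L\theta)}{\sqrt{k_n}\,\|La\|}\to\sqrt S\,Z$$
*in distribution, with $Z$ independent of $S$.*

The limit is symmetric $\alpha$-stable in phase (1). It is normal in phase (3), although the LPRE score has infinite variance. The variance part of PE has order $dn^{2/\alpha-2}$ in phase (1) and $(d/n)^{\alpha-1}$ in phase (3). The interval based on (2.3) needs no knowledge of $\alpha$ or of the phase.

### 3.2 Errors with an infinite mean

For $\alpha<1$, the population LPRE criterion is infinite. The estimator nevertheless has a deterministic asymptotic error.

**Theorem 4.** *Suppose (3.2) holds with $0<\alpha<1$. Put $\sigma^2=2(1-\alpha)/(\alpha^2d)$, and let $A$ solve*
$$d=\alpha^\alpha\Gamma(1-\alpha)C_\epsilon nc^\alpha e^{\alpha^2T/2}.\tag{3.3}$$
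*A solution always exists. Under (H.1), (H.3), (H.5) and $d=o(n)$,*
$$\mathrm{PE}=b^2+\frac{d_2}d\cdot\frac{2(1-\alpha)}{\alpha^2}+o_P(1),$$
*and $d_2/d$ is bounded away from zero. If (H.6) also holds, then $a^T(\hat\theta-L\theta)/(\sigma\|La\|)\to N(0,1)$ in distribution.*

## Supplementary Materials

### S1. Preliminaries

Positive constants $C$ and $c_0$ may change from line to line. In proving Theorems 1 and 2, we divide the logarithmic responses and coefficients by $\sigma$, and the criterion by $A\sigma^2$. We may thus assume
$$A=\sigma=1,\qquad c=d,\qquad L^{-1}=I+P.$$
Put $m=-(I-L)\theta$, so that $\|m\|^2=O(d)$.

**Lemma 1.** *We have $d_2\asymp T\asymp d$ and $\|L^{-1}\|\le d^C$. There is an index set $J$ with $|J|\asymp d$ and $c_0\le\ell_j\le1-c_0$ on $J$, such that*
$$\sum_{j\in J}\pi(\ell_j)^2\ge c_0d|\pi|^2$$
*for every polynomial $\pi$ of degree at most two. Here $|\pi|$ is the norm of its coefficients.*

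*Proof.* By (H.3), $P_j\asymp(j/j_0)^\gamma$ for $j>q$ and some $j_0$. Hence $d\le q+Cj_0$. Since $\ell_K\le d/K\le1-\kappa$, we have $j_1:=\min(j_0,K)\asymp j_0$. Also $d\ge d_2\ge c_0j_1$. Together with (H.5), this gives the first claims.

For a small constant $r$, let $J$ be the union of the blocks $\{j:r^kj_1/2\le j\le r^kj_1\}$, $k=0,1,2$. Each has size of order $d$. Their values $\ell_j$ lie in three intervals uniformly separated from one another and from $0$ and $1$. Apply Lagrange interpolation to $c_0d$ disjoint triples with one index in each block. ∎

A *band vector* is a vector supported on $J$, and $x_J$ denotes the projection of $x$ onto such vectors. For a vector $h$, consider the ten statistics
$$d^{-1}\sum_{j\in J}\ell_j^k(h_j^2-1),\qquad d^{-1}\sum_{j\in J}\ell_j^km_jh_j,\qquad0\le k\le4,\tag{S.1}$$
and let $\Phi(h)$ be their largest absolute value. Put $w=m+Lh$ and $p=h-w$. If $\Phi(h)$ is below a small constant, expanding the square and using Lemma 1 gives
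$$\|s_1w_J+s_2p_J\|^2\asymp d(s_1^2+s_2^2)\quad\text{for all }s_1,s_2.\tag{S.2}$$

We use Gordon's inequality in the form of Thrampoulidis et al. (2015, Theorem 3). Let $G,\zeta,\eta$ have independent standard normal entries. For a continuous $f$ on a product of compact sets, define
$$\mathcal L(w,u)=-u^TGw+f(w,u),\qquad\mathcal A(w,u)=\|w\|\zeta^Tu-\|u\|\eta^Tw+f(w,u).$$
Then, for every $x$,
$$\begin{aligned}\Pr(\min_w\max_u\mathcal L<x)&\le2\Pr(\min_w\max_u\mathcal A\le x),\\ \Pr(\max_u\min_w\mathcal L>x)&\le2\Pr(\max_u\min_w\mathcal A\ge x).\end{aligned}\tag{S.3}$$
The second inequality is the first with signs and roles exchanged.

### S2. Proof of Theorem 1(1)

Locating a minimizer through (S.3) follows Thrampoulidis et al. (2018) and Miolane and Montanari (2021). Here all the required curvature comes from the band $J$.

In this section, $w$ has an extra coordinate fixed at $w_0=-\theta_0$. We set $m_0=-\theta_0$ and $\ell_0=0$, and $G=(g_{ij})$ includes column zero. Thus $\hat w=(-\theta_0,\hat\theta-\theta)$ satisfies $\|\hat w\|^2=\mathrm{PE}$. Put
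$$R(w)=\frac12\sum_{j\ge1}P_j(\theta_j+w_j)^2,\qquad\|\Delta\|_L^2=\sum_{j\ge1}\Delta_j^2/\ell_j,\qquad w_*=m+L\eta.$$

**Lemma 2.** *We have $\|\hat u\|\to1$ in probability. If $\mathcal S$ is a deterministic closed set and, for a fixed $r>0$,*
$$\Pr\Big(\inf_{w\in\mathcal S}\|w-w_*\|_L\ge r\sqrt d\Big)\to1,$$
*then $\Pr(\hat w\in\mathcal S)\to0$.*

*Proof.* Let $\rho^*(u)=\sum_i\rho_i^*(u_i)$ be the convex conjugate, and take $f=u^Te-\rho^*(u)+R(w)$. Then $(\hat w,\hat u)$ is a saddle point of $\mathcal L$.

Restrict $w$ to a large ball, and each $u_i$ to a compact interval in the range of $\partial\rho_i$. The function $f$ is continuous there. Choose these deterministic sets to contain the saddle point and the comparison points below with probability tending to one.

*Step 1: concentration.* Put $u_{*i}=\varphi_{i,d}(e_i+\sqrt T\zeta_i)/d$. The points $u_*$ and $w_*$ attain, respectively,
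$$\mathcal M=\max_u\{u^T(e+\sqrt T\zeta)-\rho^*(u)-d\|u\|^2/2\},\qquad\mathcal N=\min_w\{R(w)+\|w\|^2/2-\eta^Tw\}.$$

By (H.4), $\mathrm E\|u_*\|^2\to1$. Since $\|u_*\|$ is $\sqrt T/d$-Lipschitz in $\zeta$, it tends to one in probability. Gaussian integration by parts and (H.4) give $\mathrm E\zeta^Tu_*\sim\sqrt T$. The inequality $\mathrm EZ^2F(Z)^2\le2\mathrm EF^2+4\mathrm EF'^2$, with $\varphi'^2\le\varphi'$, gives $\mathrm{var}(\zeta^Tu_*)=O(1)$.

Direct calculation gives $\|w_*\|^2=T+o_P(d)$, $\eta^Tw_*=d+o_P(d)$ and $\Phi(\eta)=o_P(1)$. The gradients of $\mathcal M$ and $\mathcal N$ are $\sqrt Tu_*$ and $-w_*$. By the Poincaré inequality, both variables have variance $O(d)$. Set
$$v_0=\mathrm E\mathcal M+\mathrm E\mathcal N+(d-T)/2.$$

*Step 2: an upper bound.* Fix $s$ with $|s|$ small. With probability tending to one, there is $w_s$ such that $w_s-w_*$ is a band vector and
$$\|w_s\|^2=T,\qquad\eta^Tw_s=d\|u_*\|+sd,\qquad\|w_s-w_*\|\le C(|s|+o_P(1))\sqrt d.$$
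To construct it, first move along $\eta_J$ to satisfy the linear equation. Then correct the norm by rescaling the component of $w_{*J}$ orthogonal to $\eta_J$. Both directions have norm of order $\sqrt d$, by (S.2).

Since $e+\sqrt T\zeta-du_*\in\partial\rho^*(u_*)$, every $u$ satisfies
$$u^T(e+\sqrt T\zeta)-\rho^*(u)\le\mathcal M-d\|u_*\|^2/2+d\|u_*\|\|u\|.$$
We also have the identity
$$R(w)=\mathcal N-\|w\|^2/2+\eta^Tw+\|w-w_*\|_L^2/2.\tag{S.4}$$
Therefore, uniformly in $u$,
$$\mathcal A(w_s,u)\le v_0+sd(1-\|u\|)+Cs^2d+o_P(d).\tag{S.5}$$

*Step 3: a lower bound.* Write $\Delta=w-w_*$. Uniformly over $\|\Delta\|_L\le\sqrt d$, we have $\eta^Tw=O_P(d)$, because $\|L^{1/2}\eta\|^2=O_P(d)$. On this set, Step 1 and (S.4) give
$$\mathcal A(w,u_*)=v_0+\tfrac12\{\|\Delta\|_L^2-(\|w\|-\|w_*\|)^2\}+o_P(d).$$
Let $\Delta_\perp$ be the component of $\Delta$ orthogonal to $w_*$. For $\|\Delta\|_L\le r\sqrt d$ with $r$ small, the expression in braces is at least
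$$\Delta^TP\Delta+\|\Delta_\perp\|^2-Cr\|\Delta\|^2.$$
Since $\|w_{*J}\|\ge c_0\|w_*\|$, we have $\|\Delta\|\le C(\|\Delta_J\|+\|\Delta_\perp\|)$. Also $\Delta^TP\Delta\ge c_0\|\Delta_J\|^2$. The expression in braces is thus at least $c_0\|\Delta\|_L^2$.

When $\zeta^Tu_*>0$, the function $\mathcal A(\cdot,u_*)$ is convex. Hence, for every small fixed $r$ and uniformly in $w$,
$$\mathcal A(w,u_*)\ge v_0+c_0r^2d\,1\{\|w-w_*\|_L\ge r\sqrt d\}-o_P(d).\tag{S.6}$$

*Step 4: comparison.* By (S.3), (S.6) and (S.5) with $s=0$, the saddle value of $\mathcal L$ is $v_0+o_P(d)$. Applying (S.3) and (S.6) on $\mathcal S$ then excludes $\hat w\in\mathcal S$.

On $\{|\|u\|-1|\ge r\}$, use (S.5) with $s=\pm r/(2C)$. The max-min over this set is at most $v_0-r^2d/(4C)+o_P(d)$. By (S.3), the probability that this set contains $\hat u$ tends to zero. ∎

Taking $\mathcal S=\{w:|\|w\|-\sqrt T|\ge2r\sqrt d\}$ proves Theorem 1(1).

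Moving $w_*$ by at most $r\sqrt d$ in $\|\cdot\|_L$ changes the statistics (S.1) by at most $Cr$, with probability tending to one. Hence Lemma 2 also gives
$$\Phi(\hat h)=o_P(1),\qquad\text{where }\hat h=L^{-1}(\hat\theta-L\theta).\tag{S.7}$$

### S3. Proof of Theorem 1(2)

Without a penalty, rotational symmetry makes the direction of $\hat\theta-\theta$ uniform, as used by El Karoui et al. (2013). Infinitesimal rotations appear in Stein's method in Meckes (2008). We use rotations that depend on the estimator, and compensate for the penalty within the band.

All vectors now lie in $\mathbb R^K$. Put $a_0=La/\|La\|$. We must show that $a_0^T\hat h\to N(0,1)$.

*Step 1: regularization.* The vector $\hat\theta-\theta$ minimizes $\mathcal F+R$, where
$$\mathcal F(w)=\sum_i\rho_i(e_i+\theta_0g_{i0}-g_i^Tw).$$
The law of the random convex function $\mathcal F$ is invariant under rotations of its argument. By Section S2, there are $r_0=O(\sqrt d)$ and $\delta\to0$, with $\delta\ge d^{-1/8}$, such that
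$$\Pr\{\|\hat\theta-\theta\|<r_0,\ \Phi(\hat h)<\delta\}\to1.$$

Add to $\mathcal F$ a smooth convex radial barrier that vanishes for $\|w\|\le r_0$ and diverges as $\|w\|\uparrow2r_0$. Also mollify each $\rho_i$, and add a small positive multiple of $\|w\|^2$. These changes preserve convexity and invariance. On the event above, uniqueness implies that the new minimizer converges to the old one as the last two changes vanish.

From now on, $\mathcal F$ is the modified function and $w$ is the new minimizer. Put
$$h=L^{-1}(w-m),\qquad p=P(\theta+w)=h-w.$$
Making the changes small enough for each $n$, we have $\|h-\hat h\|=o_P(1)$ and $\Pr\{\Phi(h)\le\delta\}\to1$. The barrier and Lemma 1 give the deterministic bound $\|h\|\le d^C$.

Define
$$Q=\{\nabla^2\mathcal F(w)+P\}^{-1},\qquad U=I-QP,\qquad\bar Q=PU=P-PQP,$$
and $\|x\|_*^2=x^T(I+Q+\bar Q)x$. For each $n$ these matrices are bounded, so all expectations below are finite.

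Convexity gives $0\preceq\bar Q\preceq P$, and $k^TQk\le C\|k\|^2$ for band vectors $k$. On the band, $P$ and its inverse are bounded. Cauchy–Schwarz for the forms $Q$ and $\bar Q$ therefore yields, for every band vector $k$ and every $x$,
$$|k^TQx|+|k^TUx|+|k^TQPx|+|x^TQPk|\le C\|k\|\|x\|_*,\qquad\|k\|_*\le C\|k\|.\tag{S.8}$$

*Step 2: an exact identity.* For a fixed skew-symmetric $\Omega$, replace $\mathcal F$ by $\mathcal F(e^{-s\Omega}\,\cdot)$. The minimizer $w_s$ satisfies
$$\nabla\mathcal F(e^{-s\Omega}w_s)+e^{-s\Omega}P(\theta+w_s)=0.$$
Its derivative at $s=0$ is $U\Omega w+Q\Omega p$. Its law does not depend on $s$. Thus, for every $C^1$ function $f$,
$$\mathrm E\,\nabla_wf^T(U\Omega w+Q\Omega p)=0.$$

Now let $\Omega(w)$ be a $C^1$ skew-symmetric field. Expand it in a fixed basis, apply the last identity to each coefficient, and sum. Let $\partial$ denote the Jacobian in $w$. Since $\mathrm{tr}(U\Omega)=\mathrm{tr}(Q\Omega P)=-\mathrm{tr}(QP\Omega)$, the result is
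$$\mathrm E\big[\mathrm{tr}\{U\partial(\Omega w)\}+\mathrm{tr}\{Q\partial(\Omega p)\}+2\,\mathrm{tr}(QP\Omega)\big]=0.\tag{S.9}$$

*Step 3: construction of the field.* Let $\mathcal X=\{x:|x_j|\le|a_{0j}|\text{ for all }j\}$. Fix $x,y\in\mathcal X$, and put
$$\Xi=|x^Tw|+|x^Tp|+|y^Tw|+|y^Tp|.$$
We work on $\{\Phi(h)<3\delta\}$, and take gradients and divergences in $h$.

For a polynomial $\pi$ of degree at most two, put $v_j=1\{j\in J\}\pi(\ell_j)h_j$ and
$$Y_1=x+Lv,\qquad Y_2=y+(I-L)v.$$
Choose $\pi$ to solve the three linear equations
$$w^TY_1=0,\qquad p^TY_2=0,\qquad w^TY_2+p^TY_1=0.\tag{S.10}$$
Up to $O(\delta d)$, their matrix is that of the map
$$\pi\mapsto\sum_{j\in J}\pi(\ell_j)\big(\ell_j^2,\ (1-\ell_j)^2,\ 2\ell_j(1-\ell_j)\big).$$
By Lemma 1, its inverse has norm $O(1/d)$. The entries of the matrix have gradients $O(\sqrt d)$, and the constant terms have gradients $O(1)$. Consequently,
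$$|\pi|\le C\Xi/d,\qquad\|v\|\le C\Xi/\sqrt d,$$
and the coefficients of $\pi$ have gradients bounded by $C(1+\Xi/\sqrt d)/d$.

Adding the equations (S.10) gives $h^Tv=-h^T(x+y)$. By (S.1), $\sum_J\pi(\ell_j)=h^Tv+O(\delta\Xi)$. Hence
$$\mathrm{div}\,v=-h^T(x+y)+O\{\delta(1+\Xi)\}.\tag{S.11}$$

Form the $K\times2$ matrices $Y=[Y_1,Y_2]$, $H=[w,p]$ and $N=H_J(H_J^TH_J)^{-1}$. By (S.2), the columns of $N$ are band vectors of norm $O(d^{-1/2})$. Also $N^TH=I$. By (S.10), $Y^TH$ is skew-symmetric, and its entries are $O(\Xi)$. Therefore
$$\Omega_0=YN^T-NY^T+N(Y^TH)N^T$$
is skew-symmetric, with $\Omega_0w=Y_1$ and $\Omega_0p=Y_2$. By (S.8),
$$|\mathrm{tr}(QP\Omega_0)|\le Cd^{-1/2}(\|x\|_*+\|y\|_*)+C\Xi/d.\tag{S.12}$$

Apply (S.9) to $\Omega=f\Omega_0$, where $f$ is supported on $\{\Phi\le2\delta\}$. Since $(I-L)v=PLv$ and $U+QP=I$, the Hessian cancels from the contribution of $v$ to the first two traces. We obtain
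$$\mathrm E\big[\nabla f^TL^{-1}(Ux+Qy)+\mathrm{div}(fv)+2f\,\mathrm{tr}(QP\Omega_0)\big]=0.\tag{S.13}$$

*Step 4: a Stein identity.* Choose a smooth function $\chi\in[0,1]$ of the statistics (S.1), equal to one on $\{\Phi\le\delta\}$ and zero on $\{\Phi\ge2\delta\}$. Its gradient is a band vector, and we can arrange that $\|\nabla\chi\|\le C/(\delta\sqrt d)$.

Put $\omega=\chi^{2k}$, with a fixed integer $k$ so large that $d^{-k/8}(1+\|h\|)\le1$. The inequality $\chi^{k-1}\le d^{1/8}\chi^k+d^{-(k-1)/8}$ gives
$$\|\nabla\omega\|\le C\delta\sqrt\omega\,(\sqrt\omega+d^{-k/8}).\tag{S.14}$$
Define
$$M_0=\sup_{\xi\in\mathcal X}\mathrm E\,\omega(\xi^Th)^2,\qquad M_1=\sup_{\xi\in\mathcal X}\mathrm E\,\omega\|\xi\|_*^2.$$
The set $\mathcal X$ is preserved by $L$ and $I-L$, and (H.6) bounds $|x^Tm|$ on it. Thus $\mathrm E\,\omega\Xi^2\le C(1+M_0)$.

Let $\xi\in\mathcal X$ and $s=\xi^Th$. Let $F\in C^1$ satisfy $|F(s)|\le1+|s|$ and $|F'|\le1$. Insert $f=\omega F(s)$ into (S.13). By (S.8), (S.11), (S.12) and (S.14), all terms other than the two displayed below are bounded by
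$$C\delta(1+\sqrt\omega|s|)\sqrt\omega\,(1+\Xi+\|x\|_*+\|y\|_*).$$
Cauchy–Schwarz then gives
$$\big|\mathrm E\,\omega\{F'(s)\xi^TL^{-1}(Ux+Qy)-F(s)h^T(x+y)\}\big|\le C\delta(1+M_0+M_1).\tag{S.15}$$

*Step 5: conclusion.* First take $x=y=\xi$ and $F(s)=s$. Since
$$\xi^T(I+P)(U+Q)\xi=\|\xi\|_*^2,$$
we get $M_1\le2M_0+C\delta(1+M_0+M_1)$.

Next take $x=L\xi$ and $y=(I-L)\xi=Px$. Then $L^{-1}(Ux+Qy)=\xi=x+y$, and (S.15) becomes
$$\big|\mathrm E\,\omega\{\|\xi\|^2F'(s)-sF(s)\}\big|\le C\delta(1+M_0+M_1).\tag{S.16}$$
With $F(s)=s$, this gives $M_0\le1+C\delta(1+M_0+M_1)$. Since $\delta\to0$, the two bounds imply $M_0+M_1=O(1)$.

Finally, for a bounded Lipschitz $g$, Stein's equation $F'(s)-sF(s)=g(s)-\mathrm Eg(Z)$ has a $C^1$ solution with $F$ and $F'$ bounded. Apply (S.16) with $\xi=a_0$ to a multiple of this solution. As $0\le\omega\le1$ and $\mathrm E\omega\to1$, we obtain $\mathrm Eg(a_0^Th)\to\mathrm Eg(Z)$. ∎

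### S4. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The function $\sqrt{2R}$ is 1-Lipschitz for $\|\cdot\|_L$, and
$$2R(w_*)=\sum_j\ell_j(1-\ell_j)(\theta_j+\eta_j)^2.$$
By Lemma 2 and (H.7),
$$\hat\theta^TP\hat\theta=\Lambda(1)+o_P(d),\qquad\text{where }\Lambda(x)=\sum_j\frac{P_j}{(x+P_j)^2}.$$
By Lemma 1, $\Lambda\asymp d$ and $\Lambda'\le-c_0d$ on $[1/2,2]$.

In the basis $(\phi_j)$, $K=o(n)$ gives $\|\hat\Sigma-I\|=o_P(1)$. The resolvent identity yields, uniformly in $x>0$ and $v$,
$$\|(x\hat\Sigma+P)^{-1}v-(xI+P)^{-1}v\|\le o_P(1)\|(xI+P)^{-1}v\|.$$
Replacing $\hat\Sigma$ by $I$ thus changes every quadratic form of $V(x)$ by a factor $1+o_P(1)$. Since $\|\hat u\|\to1$, the root exists with probability tending to one, and $\hat A\to1$ in probability. Hence $\hat s(t)/\|La\|\to1$ in probability. Theorem 1(2) and (H.7) complete the proof. ∎

*Proof of Proposition 1.* We return to the original units. The ratio $\varrho=\lambda/A$ determines $d$, $d_2$ and $b^2>0$. Let it range over the compact interval on which $d\in[d',d'']$. We must solve, for $(c,T)$,
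$$f_1:=\sum_i\mathrm E\varphi_{i,c}'-d=0,\qquad T=b^2+d_2d^{-2}\sum_i\mathrm E\varphi_{i,c}^2,$$
where the arguments are $e_i+\sqrt TZ$.

If $x_i$ minimizes $\rho_i$, then $\varphi_{i,c}(x)^2\le(x-x_i)\varphi_{i,c}(x)$. Integration by parts gives
$$\sum_i\mathrm E\varphi_{i,c}^2\le T(f_1+d)+C'(1+\sqrt T),$$
where $C'$ does not depend on $c$ or $T$.

Let $T_0=\min_\varrho b^2$, take $T_1$ large, and put
$$f_2=T-b^2-\frac{d_2}{d^2}\Big\{\sum_i\mathrm E\varphi_{i,c}^2-\frac{T_1(T-T_0)}{T_1-T_0}f_1\Big\}.$$
Then $f_2<0$ at $T_0$. Because $d_2<d$, we also have $f_2>0$ at $T_1$.

We have $\varphi_{i,c}(x)\to0$ as $c\to0$, and $\varphi_{i,c}(x)\to x-x_i$ as $c\to\infty$. Since $\mathrm E\varphi'=\mathrm E(Z\varphi)/\sqrt T$, the function $f_1$ is continuous. Uniformly on $[T_0,T_1]$, it is negative for small $c$ and positive for large $c$.

On the resulting rectangle, consider the projection of $(c,T)-(f_1,f_2)$ back onto the rectangle. Its fixed points are exactly the common zeros of $f_1$ and $f_2$. By Browder (1960), a continuous family of self-maps of a rectangle, indexed by a compact interval, has a connected set of fixed points covering that interval. Along this set, put $A=d/c$, $\lambda=\varrho A$ and $\sigma^2=d^{-2}\sum_i\mathrm E\varphi_{i,c}^2$. ∎

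### S5. Proofs of Theorems 3 and 4

The odd function $\varphi=\varphi_c(x)$ solves $\varphi=2c\sinh(x-\varphi)$. For $x\ge0$, we have $0\le\varphi\le x$ and
$$ce^{x-\varphi}-c\le\varphi\le ce^{x-\varphi}.$$
This proves (3.1). Furthermore,
$$\varphi_c'(x)=\frac\Theta{1+\Theta},\qquad\Theta=2c\cosh(x-\varphi)\in[\,|\varphi|,\ |\varphi|+2c\,].\tag{S.17}$$

Under (3.2), put $\mathsf W=W(ce^{|e_1|})$. As $c\to0$,
$$\Pr(\mathsf W>w)\sim C_\epsilon c^\alpha w^{-\alpha}e^{-\alpha w},$$
and a constant multiple of the right side is an upper bound for all $w>0$. Dominated convergence gives, for $\alpha<2$,
$$\mathrm E\mathsf W^2\sim2\alpha^{\alpha-2}\Gamma(2-\alpha)C_\epsilon c^\alpha,\qquad\mathrm E\mathsf W^4=O(c^\alpha).\tag{S.18}$$
For $\alpha<1$, it also gives, after an integration by parts,
$$\mathrm E\frac{\mathsf W}{1+\mathsf W}\sim\alpha^\alpha\Gamma(1-\alpha)C_\epsilon c^\alpha.\tag{S.19}$$

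Theorems 1 and 2 hold along every sequence of error vectors satisfying their conditions. They therefore hold uniformly over sets of error vectors on which the conditions hold uniformly. So it suffices to verify (H.4) in probability. The normal limit is conditional on the errors, and hence is independent of any limit of $S_n/k_n$.

*Proof of Theorem 3.* Here $c=d/(n\mu)\to0$. Since $W(y)^2\le y$, we have $\varphi_c(e_1)^2/c\le e^{|e_1|}$, and the left side tends to zero. Thus
$$\mathrm E(\sigma^2d)=\mathrm E\varphi_c(e_1)^2/(c\mu)\to0.$$
By (H.5), $T\le t_n$ with probability tending to one, for some deterministic $t_n\to0$.

By (S.17), $\varphi_c'(x)/c\le2\cosh x$, with locally uniform convergence to this bound as $c\to0$. Dominated convergence gives
$$\mathrm E\sup_{T\le t_n}\big|c^{-1}\mathrm E_Z\varphi_c'(e_1+\sqrt TZ)-2\cosh e_1\big|\to0.$$
The law of large numbers now verifies the first equation of (2.2).

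Next, $\varphi_c'\le|\varphi_c|+2c$, so Gronwall's inequality gives
$$|\varphi_c(x+s)-\varphi_c(x)|\le(e^{|s|}-1)\{|\varphi_c(x)|+2c\}.$$
A positive fraction of the $|e_i|$ exceed a fixed positive number, so $nc^2=O_P(S_n)$. Minkowski's inequality then yields
$$\sum_i\mathrm E_Z\varphi_c(e_i+\sqrt TZ)^2=S_n\{1+o_P(1)\}.$$
This is the second equation of (2.2), and (H.4) follows.

With a finite second moment, $\varphi_c(e_1)^2/c^2\to4\sinh^2e_1$ in $L^1$. This gives the stated limit of $S_n$.

Under (3.2), (3.1) shows that replacing $|\varphi_c(e_i)|$ by $W(ce^{|e_i|})$ changes $\sqrt{S_n}$ by at most $c\sqrt n$. This is negligible in each phase. Phase (3) follows from (S.18) and Chebyshev's inequality.

For the other phases, the points $\varsigma_i=e^{|e_i|}/(C_\epsilon n)^{1/\alpha}$ converge on $(0,\infty]$ to the Poisson process $\{\tau_k^{-1/\alpha}\}$, and $ce^{|e_i|}=\nu_n^{1/\alpha}\varsigma_i$. Since $W(y)\le y$, the points below $r$ contribute at most $C\nu_n^{2/\alpha}r^{2-\alpha}$ in expectation. Letting $n\to\infty$ and then $r\to0$ proves (2). The same argument, with $W(y)\sim y$ at zero, proves (1). ∎

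*Proof of Theorem 4.* As $A$ increases from zero to infinity, $c$ decreases from infinity to zero, while $d\in[q,K]$ and $T$ stays bounded. Hence (3.3) has a solution. Under (H.5), $T=O(1)$, so $nc^\alpha\asymp d$ and $c\to0$.

Conditioning on $Z$ and using its symmetry gives, uniformly for bounded $T$,
$$\Pr(e^{|e_1+\sqrt TZ|}>x)\sim C_\epsilon e^{\alpha^2T/2}x^{-\alpha}.$$
Apply (S.18) and (S.19) with this tail constant. By (3.1) and (S.17), the errors in replacing $|\varphi_c|$ by $\mathsf W$, and $\varphi_c'$ by $\mathsf W/(1+\mathsf W)$, are $O(c)=o(c^\alpha)$.

By (3.3), the two sums in (2.2) have expectations asymptotic to $d$ and
$$d\,\frac{2\alpha^{\alpha-2}\Gamma(2-\alpha)}{\alpha^\alpha\Gamma(1-\alpha)}=d\,\frac{2(1-\alpha)}{\alpha^2}=\sigma^2d^2.$$
By Jensen's inequality, both have variance $O(nc^\alpha)=O(d)$. Thus (H.4) holds in probability. Theorem 1 and Lemma 1 give the result. ∎

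## References

Bellec, P. C. and Koriyama, T. (2023). Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.

Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electron. J. Stat.* **16**.

Browder, F. E. (1960). On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.* **4**.

Chen, K., Guo, S., Lin, Y. and Ying, Z. (2010). Least absolute relative error estimation. *J. Amer. Statist. Assoc.* **105**.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2016). Least product relative error estimation. *J. Multivariate Anal.* **144**.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* **52**.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166**.

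El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* **170**.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1**.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* **172**.

Loureiro, B., Gerbelot, C., Cui, H., Goldt, S., Krzakala, F., Mézard, M. and Zdeborová, L. (2021). Learning curves of generic features maps for realistic datasets with a teacher-student model. *Adv. Neural Inf. Process. Syst.* **34**.

Meckes, E. (2008). Linear functions on the classical matrix groups. *Trans. Amer. Math. Soc.* **360**.

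Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49**.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.* **13**.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* **43**.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* **64**.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory*.

Yan, Q. and Li, H. (2023). Least product relative error estimation for functional multiplicative model and optimal subsampling. arXiv:2301.01076.
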